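# Sequential Information Maximization: What Is a Noisy Test Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who gathers information through yes/no tests often has a choice between instruments with different noise. We ask how many tests through a channel $W$ are needed to replace one test through a channel $V$, if the optimal adaptive policy is to keep essentially all of its mutual information. We determine this worst-case exchange rate for every pair of informative channels with binary input and finite output. Either it is a constant, equal to the supremum of the ratio of the two channels' capacities over all concave measures of uncertainty, or it is $\kappa\ln\ln n$ for $n$ hypotheses and an explicit $\kappa$. The threshold is sharp: slightly below it, almost all the information can be lost. In particular, a test of separability $S$ is worth exactly $\sqrt S$ noiseless tests. Under persistent noise there is no finite rate unless $V$ is a degraded version of $W$. The proof extends the Wald–Wolfowitz theorem from sequential tests to arbitrary finite target channels.

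**Keywords:** Active learning, Comparison of channels, Sequential analysis

## 1. Introduction

In sequential information maximization, a policy performs tests one at a time in order to reduce the entropy of a hidden variable $Y$. Chen, Hassani, Karbasi and Krause (2015) describe each test as a deterministic function of $Y$ followed by a noisy channel. They compare the greedy policy with the optimal one, and their guarantee depends on the noise through a number called its *separability*.

This description separates the questions that can be asked from the instrument that answers them. It therefore suggests a second comparison, in which the questions stay fixed and the instrument changes. A laboratory may choose between two assays, and a learner between an annotator who makes mistakes and one who abstains. How many answers of one kind replace an answer of the other?

For tests fixed in advance, classical channel orderings give guidance. The erasure channel is *more capable* than the binary symmetric channel of equal capacity (Nair, 2010), and this order is preserved under products (Körner and Marton, 1977). So on any fixed set of tests, an annotator who is wrong 45% of the time is no more informative than one who answers 0.73% of the questions correctly and otherwise abstains.

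This reasoning fails for adaptive policies, because an answer also decides what is asked next. It can be valuable while carrying few bits.

**Our contribution** We find the exact exchange rate between any two informative channels for yes/no tests (Theorem 3). For the annotators above, the break-even answer rate is 10%. Although the objective is Shannon information, the rate depends on every concave measure of uncertainty. When the rate is unbounded, it grows only as $\ln\ln n$, whatever the length of the policy, and we find its leading constant. For persistent noise we prove a dichotomy: $W$ replaces $V$ test for test, or exponentially many more tests may not suffice (Theorem 5). The upper and lower bounds meet because of a fact about sequential sampling. A single procedure for simulating $V$ from $W$ is cheapest under both inputs at once (Theorem 6).

## 2. Related Work

**Information Gathering with a Fixed Channel.** Chen et al. (2015), Chen, Hassani and Krause (2017) and Gan, Jia and Li (2021) compare efficient policies with optimal ones under the same noise. We compare optimal policies under different noise.

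**Noisy Queries.** Repetition simulates $k$ noiseless queries at an overhead of order $\log k$, and parity requires this much (Feige et al., 1994). Kääriäinen (2006) uses repetition in active learning, and Gan et al. (2021) repeat each test a number of times logarithmic in $n$. Gu, Li and Xu (2025) obtain sharp constants for threshold and counting problems under symmetric noise. Our bound covers all policies and all pairs of channels. We borrow asymmetric stopping thresholds from Gu et al., and the weighted majority vote from Littlestone and Warmuth (1994). Charging a simulation for its wrong guesses also appears in Lin and Lin (2016).

Ben-David and Blais (2020) use an approximate index function to show that queries of small bias can be more useful than their squared bias suggests. Our hard instances combine their gadget with the treasure hunt of Chen et al. (2015).

**Comparison of Experiments.** We use the theorem of Blackwell (1953) and the uncertainty functions of DeGroot (1962). Greenshtein (1996) compares sequential experiments, and Morris and Strack (2019) study the cost of generating experiments from Brownian observations. The closest work is that of Li and Liu (2026). They reproduce experiments exactly by sequential sampling and show that KL divergences govern the cost at scale. In our problem each test may concern a different bit. What matters is then the exact cost of a single copy, which KL divergences do not determine.

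If $V$ is the verdict of a sequential probability ratio test, the existence of a simultaneously cheapest simulator is the theorem of Wald and Wolfowitz (1948). Our proof for general $V$ uses equilibrium measures, as in classical potential theory. It recovers a stopping rule from an occupation measure, in the spirit of Rost (1971).

## 3. Preliminaries

### 3.1. Basic Model

An *instance* consists of a random variable $Y$ with a known distribution on at most $n$ hypotheses, and finitely many tests $D_e=D_e(Y)\in\{0,1\}$. A *channel* $W$ is a pair $(W_0,W_1)$ of distributions on a finite set, with each output possible under some input. Performing test $e$ through $W$ returns an independent sample from $W_{D_e(Y)}$.

The separability of $W$ is $S(W)=|W_0-W_1|_{\rm TV}^2$. We fix two channels $W,V$ of positive separability and write $\mathcal X$ for the output set of $V$. Information is measured in nats.

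### 3.2. Policies

A policy chooses each test from the earlier outcomes and its private randomness. Let $\mathsf{OPT}_W[k]$ be the largest value of $\mathbb I(Y;\Psi)$, where $\Psi$ is the transcript of a policy that always performs at most $k$ tests through $W$. Conditioning on the private randomness shows that deterministic policies suffice.

Here a test may be repeated with fresh noise. Equivalently, the pool holds many copies of each test, as in Appendix C of Chen et al. (2015). Under *persistent* noise each test can be performed only once, and we write $\mathsf{OPT}^{\rm per}_W[k]$.

### 3.3. Comparing Two Channels

**Definition 1 (Generalized capacity)** *An uncertainty function is a continuous, concave, non-affine function $\Phi:[0,1]\to\mathbb R$. It is polyhedral if it is a minimum of finitely many affine functions. Let a bit equal $1$ with probability $p$, and let $p'$ be its posterior after one use of $W$. Define*
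$$I_\Phi(p,W)=\Phi(p)-\mathbb E\,\Phi(p'),\qquad C_\Phi(W)=\max_p I_\Phi(p,W),\qquad \rho=\sup_\Phi\frac{C_\Phi(V)}{C_\Phi(W)}.$$

Jensen's inequality, at an interior point where $\Phi$ is not locally affine, gives $C_\Phi(W)>0$. For the binary entropy $h$, the number $C_h$ is Shannon's capacity.

**Definition 2 (Certificates)** *An output certifies $d$ if it is possible under input $d$ and impossible under $1-d$. Let $v_d$ be the $V_d$-probability of an output of $V$ that certifies $d$. Define*
$$K_d=D_{\rm KL}(W_d\|W_{1-d})\in(0,\infty],\qquad \kappa=\max_{d\in\{0,1\}}\frac{v_d}{K_d}.$$

We have $K_d=\infty$ exactly when $W$ can certify $d$. Thus $\kappa>0$ means that $V$ can certify an input that $W$ cannot.

We call $V$ a *degraded version* of $W$ if it is obtained by randomly processing the output of $W$. We use the following form of **Blackwell's theorem**. Take two channels with binary input and countable output, fix a prior in $(0,1)$, and let $s,\tilde s$ be the respective posteriors. The second channel is a degraded version of the first if and only if $\mathbb E(s-a)^+\ge\mathbb E(\tilde s-a)^+$ for all $a\in[0,1]$.

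Finally, let $b(W)=\sum_x\sqrt{W_0(x)W_1(x)}<1$. For independent samples $X_i\sim W_d$, Markov's inequality gives
$$\Pr\Big(\sum_{i\le t}\ln\frac{W_d(X_i)}{W_{1-d}(X_i)}\le L\Big)\le e^{L/2}\,b(W)^t.\tag{1}$$

## 4. Main Results

**Theorem 3** *We have $\rho<\infty$ if and only if $\kappa=0$. Put*
$$r_n=\begin{cases}\rho&\text{if }\kappa=0,\\ \kappa\ln\ln n&\text{if }\kappa>0.\end{cases}$$
*For every $\delta\in(0,1)$ there are $B$ and $n_0$, depending only on $W,V,\delta$, such that the following holds for $n\ge n_0$.*

*(i) For every instance and every integer $k\ge1$,*
$$\mathsf{OPT}_W[(1+\delta)r_nk]\ \ge\ (1-\delta)\,\mathsf{OPT}_V[k]-B.$$

*(ii) For some instance with $n^{O(1)}$ tests and some $k=\Theta(\ln n)$,*
$$\mathsf{OPT}_V[k]\ge(1-\delta)\ln n,\qquad \mathsf{OPT}_W[(1-\delta)r_nk]\le\delta\ln n.$$

For the usual noise models the rate has a closed form. Write $\mathrm{BSC}(\epsilon)$ for the binary symmetric channel with flip probability $\epsilon\in(0,\frac12)$, and let $\theta=(1-\epsilon)/\epsilon$.

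**Corollary 4** *(a) Always $\rho\ge\sqrt{S(V)/S(W)}$. Equality holds if $W$ is noiseless or an erasure channel.*

*(b) If $W=\mathrm{BSC}(\epsilon)$ and $V=\mathrm{BSC}(\epsilon')$, then*
$$\rho=\frac1{1-2\epsilon}\Big(1-2\epsilon'+\sum_{i\ge1}(1+\theta^{-i})(1-\epsilon'-\theta^i\epsilon')^+\Big).$$

*(c) If $W=\mathrm{BSC}(\epsilon)$ and $V$ is noiseless, then $r_n=\ln\ln n\,/\,((1-2\epsilon)\ln\theta)$.*

For example, it takes exactly $21/8$ tests through $\mathrm{BSC}(1/3)$ to replace one through $\mathrm{BSC}(1/4)$. The ratios of the separabilities, Shannon capacities and KL divergences are all smaller, at about $2.25$, $2.31$ and $2.38$. The rate in the opposite direction is $2/3$, so a round trip loses a factor $7/4$.

When tests cannot be repeated, the answer changes.

**Theorem 5** *If $V$ is a degraded version of $W$, then $\mathsf{OPT}^{\rm per}_W[k]\ge\mathsf{OPT}^{\rm per}_V[k]$ for every instance and every $k$. Otherwise, for every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, some instance and some $k=\Theta(\ln n)$ satisfy*
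$$\mathsf{OPT}^{\rm per}_V[k]\ge(1-\delta)\ln n,\qquad \mathsf{OPT}^{\rm per}_W[n^c]\le\delta\ln n.$$

Take $V=\mathrm{BSC}(0.45)$, and let $W$ be the erasure channel that answers 9% of the time. Then $W$ has over twelve times the capacity of $V$ and is at least as informative on every fixed set of tests. Yet $S(W)<S(V)$, so the second case of Theorem 5 applies.

Theorem 3 rests on a statement about a single bit. A *simulator* draws independent samples from $W_d$ without knowing $d$. It may randomize, stops after an almost surely finite number $\tau\ge0$ of samples, and outputs a symbol with law exactly $V_d$. We write $\mathbb E_p$ for expectation when $d=1$ with probability $p\in[0,1]$.

**Theorem 6** *The following are equivalent: $\kappa=0$; $\rho<\infty$; a simulator exists. When they hold, there is a simulator whose length $\tau^*$ has exponential tails and satisfies*
$$\mathbb E_0\tau^*\le\mathbb E_0\tau\quad\text{and}\quad\mathbb E_1\tau^*\le\mathbb E_1\tau$$
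*for every simulator. Moreover, for every $p\in(0,1)$,*
$$\mathbb E_p\tau^*=\sup_\Phi\frac{I_\Phi(p,V)}{C_\Phi(W)},\tag{2}$$
*and polyhedral $\Phi$ suffice in this supremum. In particular, $\rho=\max\{\mathbb E_0\tau^*,\mathbb E_1\tau^*\}$.*

**Discussion.** First, simultaneous optimality is what makes Theorem 3 exact. The upper bound pays the cost of one simulator under its worse input, which is a min–max. The lower bound uses tests whose answers are almost known, so that probing them yields little information. It therefore sees only the cheapest simulator for one input, which is a max–min. Theorem 6 shows that the two agree.

Second, the proof of Theorem 3(i) treats the policy for $V$ as a black box. It applies equally to generalized binary search or to the greedy policy designed for $V$.

Third, the rate is a worst case over instances, and a particular instance may allow a lower one. We do not determine the rate when $D_e$ takes three or more values.

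## 5. Proofs

This section proves Theorem 3(i) and Theorem 6. The instances for Theorem 3(ii) and Theorem 5 are built in Appendix B. The upper bound comes from the following lemma.

**Lemma 7** *There are $B_1,n_0$, depending only on $W,V,\delta$, with the following property. Let $n\ge n_0$. Let $\pi$ be a deterministic policy that performs $k$ tests through $V$ with outcomes $\Psi\in\mathcal X^k$, and let $P$ be the law of $(Y,\Psi)$. Some policy performs at most $(1+\delta)r_nk$ tests through $W$ and outputs $\hat\Psi\in\mathcal X^k$ such that the law $\hat P$ of $(Y,\hat\Psi)$ satisfies*
$$Q\le P,\qquad(1-\delta)Q\le\hat P$$
*for a nonnegative measure $Q$ of mass $|Q|\ge1-1/n-B_1/k$.*

**Proof of Theorem 3(i).** For a measure $Q$ on pairs, let $J(Q)$ be $|Q|$ times the mutual information under $Q/|Q|$, with $J(0)=0$. Conditioning on a binary variable changes mutual information by at most $\ln2$. Splitting $P$ into $Q$ and $P-Q$, and splitting $\hat P$ likewise, gives
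$$J(P)\le J(Q)+(1-|Q|)\min\{\ln n,\,k\ln|\mathcal X|\}+\ln2,\qquad J(\hat P)\ge(1-\delta)J(Q)-\ln2.$$
The middle term in the first bound is at most $1+B_1\ln|\mathcal X|$. Take $\pi$ optimal and apply data processing to $\hat\Psi$. This proves the claim with $B=1+B_1\ln|\mathcal X|+2\ln2$. ■

### 5.1. Proof of Lemma 7

We run $\pi$ and produce the outcome of its $t$-th test from $\tau_t$ repetitions of that test through $W$. If this would exceed the budget, we stop and output a fixed string. We call that event an *overrun* and analyze it in the untruncated run.

If $\kappa=0$, use the simulator of Theorem 6. The untruncated run has law $P$. Given $Y$ and the past, each $\tau_t$ has mean at most $\rho$ and bounded variance. Chebyshev's inequality for martingales bounds the probability of an overrun by $B_1/k$. Let $Q$ be the law of $(Y,\hat\Psi)$ restricted to runs without overrun.

If $\kappa>0$, exact simulation is impossible. We use the following substitute, proved in Appendix A.

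**Lemma 8** *For each $\kappa'>\kappa$ there is $c$ with the following property. For all $L_0,L_1\ge1$, some procedure uses $\tau$ samples from $W_d$, has output law at least $(1-e^{-L_{1-d}})V_d$ pointwise, and satisfies*
$$\mathbb E_d\tau\le\kappa'L_d+c,\qquad\mathbb E_d\tau^2\le cL_d^2\qquad(d=0,1).$$

**Step 1: Few answers are surprising.** After outcomes $x_1,\dots,x_t$ of tests $e_1,\dots,e_t$, give hypothesis $y$ the weight
$$w_t(y)=\prod_{i\le t}\sqrt{V_{D_{e_i}(y)}(x_i)}.$$
Let $g_t$ be the majority value of $D_{e_t}$ under $w_{t-1}$, with ties resolved to $0$. Call step $t$ a *surprise* if $D_{e_t}(Y)\ne g_t$, and let $N_t$ count the surprises up to step $t$.

Under $P$, fix $Y=y$ and put $F_t=\sum_{y'}w_t(y')/w_t(y)\ge1$. At step $t$, the terms that agree with $y$ on $e_t$ are unchanged. The other terms are multiplied by $b(V)$ in expectation, and at a surprise they make up at least half of $F_{t-1}$. Hence $F_t\,\omega^{-N_t}$ is a supermartingale for $\omega=(1+b(V))/2$. Since $F_0\le n$, we get $P(N_k>j)\le n\omega^j$. Choose
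$$j=\min\big\{k,\ \lceil2\ln n/\ln(1/\omega)\rceil\big\}.$$
The set $\mathcal G$ of pairs $(y,\psi)$ with at most $j$ surprises then has $P(\mathcal G)\ge1-1/n$.

**Step 2: The simulation is accurate on $\mathcal G$.** At step $t$, compute $g_t$ from the simulated outcomes. Apply Lemma 8 with $\kappa'=(1+\delta/3)\kappa$ and
$$L_{g_t}=L:=\ln(4j/\delta),\qquad L_{1-g_t}=L+\ln(k/j).$$
The factor in Lemma 8 is $1-\delta/(4j)$ at a surprise and $1-\delta/(4k)$ at any other step. So the law $\tilde P$ of the untruncated run satisfies $\tilde P\ge(1-\delta)P$ on $\mathcal G$.

**Step 3: The simulation is cheap on $\mathcal G$.** Consider $\sum_t\tau_t\mathbf 1\{N_t\le j\}$, which equals the total cost on $\mathcal G$. Given $Y$, each indicator is determined before its step is simulated. We have $j\ln(k/j)\le k$ and $j\ln^2(k/j)\le k$. Hence the conditional means of the terms add up to at most $k(\kappa'L+c+\kappa')$, and their conditional second moments add up to at most $5ckL^2$.

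Since $L\le\ln\ln n+O(1)$, the first sum is at most $(1+\delta/2)r_nk$ for large $n$. By Chebyshev's inequality, the probability of an overrun together with $\mathcal G$ is at most
$$\frac{5ckL^2}{(\delta r_nk/2)^2}=O(1/k).$$
Thus $Q=\min\{P\mathbf 1_{\mathcal G},\ \hat P/(1-\delta)\}$ has the required mass. ■

### 5.2. Proof of Theorem 6

Fix a prior $p\in(0,1)$, and let $s_t$ be the posterior after $t$ samples. Every simulator satisfies
$$I_\Phi(p,V)\le\Phi(p)-\mathbb E_p\Phi(s_\tau)=\mathbb E_p\sum_{t<\tau}I_\Phi(s_t,W)\le C_\Phi(W)\,\mathbb E_p\tau.\tag{3}$$
The first step is Jensen's inequality. For the equality, telescope up to $\min\{\tau,t\}$ and use bounded and monotone convergence.

From now on, posteriors refer to the prior $\frac12$. For $p\in[0,1]$, put $c_p(s)=2ps+2(1-p)(1-s)$. The law of the first $t$ samples under prior $p$ has density $c_p(s_t)$ with respect to their law under prior $\frac12$. Therefore
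$$\mathbb E_p\tau=\mathbb E_{1/2}\sum_{t<\tau}c_p(s_t).\tag{4}$$
Let $s_V$ be the posterior after one use of $V$, with extreme values $\underline s<\frac12<\overline s$. Define
$$U_V(a)=\mathbb E(s_V-a)^+,\qquad\Delta(a)=U_V(a)-(\tfrac12-a)^+.$$
Then $\Delta\ge0$, $\Delta(\frac12)>0$, and $\Delta$ vanishes outside $(\underline s,\overline s)$.

**Step 1: A crude simulator.** Suppose $v_d>0$ and $K_d<\infty$. Any finite sample that is possible under $d$ is then possible under $1-d$. A procedure that outputs a certificate for $d$ under input $d$ therefore sometimes does so under $1-d$. Hence no simulator exists when $\kappa>0$.

Suppose $\kappa=0$, and let $\tau^\circ$ be the exit time of $s_t$ from $(\underline s,\overline s)$. Consider input $1$. If $\overline s<1$, then $\tau^\circ$ has exponential tails by (1). If $\overline s=1$, then $v_1>0$, so $W$ can certify $1$ and $\tau^\circ$ is dominated by a geometric variable. Input $0$ is symmetric.

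The function $a\mapsto\mathbb E(s_{\tau^\circ}-a)^+$ is at least $(\frac12-a)^+$ and is affine on $[\underline s,\overline s]$. It therefore dominates the convex function $U_V$. Blackwell's theorem turns $\tau^\circ$ into a simulator, and (3) gives $\rho<\infty$.

It remains to construct $\tau^*$ assuming only $\rho<\infty$.

**Step 2: A finite problem.** Let $\Gamma$ be the transition kernel of the chain $s_t$. For $s,a\in[0,1]$, define
$$\begin{aligned}G(s,a)&=\int(s'-a)^+\,\Gamma(s,ds')-(s-a)^+\\&=\sum_x\big(s(1-a)W_1(x)-(1-s)aW_0(x)\big)^+-(s-a)^+.\end{aligned}$$
This function is continuous and nonnegative, and it vanishes if $s$ or $a$ is in $\{0,1\}$. On the diagonal, $G(a,a)=a(1-a)\sqrt{S(W)}$. For fixed $a$, it is convex in $s$ on each of $[0,a]$ and $[a,1]$. We write
$$\nu G(a)=\int G(s,a)\,\nu(ds),\qquad G\mu(s)=\int G(s,a)\,\mu(da).$$

We need a standard complementarity fact, whose proof is in Appendix A.

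**Lemma 9** *Let $A$ be a nonnegative square matrix with positive diagonal, and let $f\ge0$ be a vector. There is $z\ge0$ with $Az\ge f$ and with equality in every coordinate where $z$ is positive.*

Apply it on the grid $2^{-i}\mathbb Z\cap(0,1)$, where $i\ge1$. We obtain a nonzero measure $\nu_i$ on the grid such that $\nu_iG\ge\Delta$ on the grid, with equality on $\operatorname{supp}\nu_i$. This measure does not depend on $p$.

**Step 3: A dual solution for every $p$.** Fix $p\in[0,1]$. Apply Lemma 9 to the transposed kernel on $\operatorname{supp}\nu_i$. This gives a measure $\mu$ on $\operatorname{supp}\nu_i$ such that $G\mu\ge c_p$ there, with equality on $\operatorname{supp}\mu$.

The function $G\mu-c_p$ is nonpositive on $\operatorname{supp}\mu\cup\{0,1\}$, and it is convex between consecutive points of this set. Hence $G\mu\le c_p$ on all of $[0,1]$, with equality on $\operatorname{supp}\nu_i$.

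Let $\Theta(s)=-\int(s-a)^+\mu(da)$, which is polyhedral. Then $I_\Theta(s,W)=G\mu(s)\le c_p(s)$, and
$$I_\Theta(\tfrac12,V)=\int\Delta\,d\mu=\int\nu_iG\,d\mu=\int G\mu\,d\nu_i=\int c_p\,d\nu_i.$$
Combining (3) at prior $\frac12$ with (4), we find that
$$\int c_p\,d\nu_i\le\mathbb E_p\tau\qquad\text{for every simulator and every }p\in[0,1].\tag{5}$$

For $p\in(0,1)$, we now move $\Theta$ to the prior $p$. Write $\bar\Theta(q_0,q_1)=(q_0+q_1)\,\Theta(q_1/(q_0+q_1))$, which is a minimum of linear forms. Define a polyhedral $\Phi$ by
$$\bar\Phi(q_0,q_1)=\bar\Theta\Big(\frac{q_0}{2(1-p)},\frac{q_1}{2p}\Big).$$
Any channel $R$ satisfies $I_\Theta(s,R)=\bar\Theta(1-s,s)-\sum_x\bar\Theta((1-s)R_0(x),sR_1(x))$. By homogeneity,
$$I_\Theta(s,R)=c_p(s)\,I_\Phi\big(2ps/c_p(s),R\big).$$
The map $s\mapsto2ps/c_p(s)$ is a bijection of $[0,1]$ that sends $\frac12$ to $p$. So $C_\Phi(W)\le1$ and $I_\Phi(p,V)=\int c_p\,d\nu_i$. Consequently,
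$$\int c_p\,d\nu_i\le\sup_{\Phi\text{ polyhedral}}\frac{I_\Phi(p,V)}{C_\Phi(W)}\le\rho.\tag{6}$$

**Step 4: Passing to the limit.** Since $c_{1/2}=1$, each $\nu_i$ has mass at most $\rho$. Take a subsequence converging weakly on $[0,1]$. Along it $\nu_iG$ converges uniformly, because $G$ is uniformly continuous. Let $\nu$ be the limit measure with any atoms at $0$ and $1$ removed; this removal does not affect $\nu G$. The grids are nested with dense union, so $\nu G\ge\Delta$. Also $\int(\nu G-\Delta)\,d\nu=0$, since the same identity holds for every $\nu_i$. Thus
$$\nu G\ge\Delta\ \text{ on }[0,1],\qquad\nu G=\Delta\ \text{ on }\operatorname{supp}\nu.\tag{7}$$
The bounds (5) and (6) hold for $\nu$ as well.

We claim that the signed measure $\lambda=\delta_{1/2}+\nu\Gamma-\nu$ is nonnegative, where $\delta_{1/2}$ is the point mass at $\frac12$. Put $U(a)=\int(s-a)^+\lambda(ds)$ for real $a$. Then $U''=\lambda$ as distributions, so it suffices to show that $U$ is convex.

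On $[0,1]$ we have $U(a)=(\frac12-a)^++\nu G(a)$, and elsewhere $U=U_V$. By (7), $U\ge U_V$, and the closed set $F=\{U=U_V\}$ carries $\nu$. Off $F$ the measure $\lambda$ is nonnegative, so $U$ is convex on each component of the complement of $F$.

Let an affine function $\ell$ dominate $U$ at the ends of an interval $[a_1,a_2]$. It dominates the convex function $U_V$ on that interval, and hence dominates $U$ on $F\cap[a_1,a_2]$. Every other point lies in a subinterval on which $U$ is convex and whose ends are in $F\cup\{a_1,a_2\}$. So $U\le\ell$ on all of $[a_1,a_2]$, which proves the claim.

**Step 5: The stopping rule.** By Step 4, $\nu$ has a density $\beta$ with values in $[0,1]$ with respect to $\delta_{1/2}+\nu\Gamma$. At any $a\in(0,1)\cap\operatorname{supp}\nu$ we have $\Delta(a)=\nu G(a)>0$. We may therefore take $\beta=0$ outside $(\underline s,\overline s)$.

Define $\tau^*$ by taking another sample with probability $\beta(s_t)$ at time $t$. Its occupation measure $\nu'(\cdot)=\sum_t\Pr_{1/2}(\tau^*>t,\ s_t\in\cdot)$ is the increasing limit of the iteration $\xi\mapsto\beta\cdot(\delta_{1/2}+\xi\Gamma)$ started at $0$. Since $\nu$ is a fixed point, $\nu'\le\nu$.

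The difference $\xi=\nu-\nu'$ satisfies $\xi=\beta\cdot\xi\Gamma\le\xi\Gamma$. The two sides have the same finite mass, so $\xi=\xi\Gamma$. Integrating $s^2$ gives $\int\operatorname{Var}(s_{1}\mid s_0=s)\,\xi(ds)=0$. This variance is positive on $(0,1)$, so $\xi=0$.

Thus $\tau^*$ has finite mean, and $s_{\tau^*}$ has law $(1-\beta)\cdot(\delta_{1/2}+\nu\Gamma)=\lambda$. Since $U\ge U_V$, Blackwell's theorem turns $\tau^*$ into a simulator. Step 1 now gives $\kappa=0$, and $\tau^*\le\tau^\circ$ gives exponential tails.

By (4), $\mathbb E_p\tau^*=\int c_p\,d\nu$. Inequality (5) at $p=0,1$ proves simultaneous optimality. Inequalities (3) and (6) prove (2). Taking the supremum of (2) over $p$ gives the formula for $\rho$. ■

## Appendix A. Supplemental Proofs

**Proof of Lemma 8.** Consider the sequential test that declares $d$ once the log-likelihood ratio in favor of $d$ reaches $L_d$, and let $T$ be its length. Under input $d$ it errs with probability at most $e^{-L_{1-d}}$, by the maximal inequality for nonnegative supermartingales. By (1), $\mathbb E_dT^2=O(L_d^2)$. Moreover,
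$$\mathbb E_dT\le L_d/K_d+O(1).$$
For $K_d<\infty$ this follows from Wald's identity, since the increments are bounded. For $K_d=\infty$, the length is dominated by a geometric variable.

Let $\mathcal X_*$ be the set of outputs of $V$ that are possible under both inputs. Choose $\eta\in(0,1)$ with $(v_d+\eta)/K_d\le\kappa'$ for both $d$. Define a channel on $\mathcal X_*\cup\{?\}$ by
$$V'_d(x)=(1-\eta)V_d(x)\quad(x\in\mathcal X_*),\qquad V'_d(?)=v_d+\eta(1-v_d).$$
It has no certificates, so Theorem 6 gives a simulator for it with exponential tails. (If its two rows are equal, no samples are needed.)

Run this simulator, and output its result unless the result is $?$. In that case run the sequential test on fresh samples. If the verdict is $\hat d$, output a sample from $R_{\hat d}$, where
$$R_d=\frac{V_d-(1-\eta)V_d\mathbf 1_{\mathcal X_*}}{V'_d(?)}.$$
Under input $d$, the output law is at least
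$$(1-\eta)V_d\mathbf 1_{\mathcal X_*}+(1-e^{-L_{1-d}})V'_d(?)R_d\ \ge\ (1-e^{-L_{1-d}})V_d.$$
The sequential test is run with probability at most $v_d+\eta$, which gives both moment bounds. ■

**Proof of Lemma 9.** The map with coordinates $z_i\mapsto(f_i-\sum_{l\ne i}A_{il}z_l)^+/A_{ii}$ is a continuous self-map of $\prod_i[0,f_i/A_{ii}]$. It has a fixed point by Brouwer's theorem, and any fixed point has the required properties. ■

**Proof of Corollary 4.** (a) For $\Phi(s)=-(s-\frac12)^+$ we have $I_\Phi(s,W)=G(s,\frac12)$. This function is convex on either side of $\frac12$ and vanishes at $0$ and $1$, so $C_\Phi(W)=\sqrt{S(W)}/4$. The same holds for $V$, which proves the inequality.

For equality, put $g=\sqrt{S(V)}$ and write $V_d=(1-g)R+gR_d$ with distributions $R,R_0,R_1$, where $(1-g)R=\min\{V_0,V_1\}$. With probability $1-g$, sample from $R$ at no cost. Otherwise use $W$ until it reveals $d$, and sample from $R_d$. The expected cost is $g/\sqrt{S(W)}$, and Theorem 6 applies.

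(b) The occupation measure $\nu$ of $\tau^*$ lives on the points $a_i=\theta^i/(1+\theta^i)$, $i\in\mathbb Z$. The chain moves between neighboring points, so $G(a_l,a_i)=0$ for $l\ne i$. By (7) and $\Delta\ge0$,
$$\nu(\{a_i\})\,a_i(1-a_i)(1-2\epsilon)=\Delta(a_i).$$
Hence
$$\mathbb E_1\tau^*=\sum_i2a_i\,\nu(\{a_i\})=\frac1{1-2\epsilon}\sum_{i\in\mathbb Z}\Big[\sum_x\big(V_1(x)-\theta^iV_0(x)\big)^+-(1-\theta^i)^+\Big].$$
For $i\ge0$ the bracket is $(1-\epsilon'-\theta^i\epsilon')^+$. At index $-i$ it is $\theta^{-i}$ times this. By symmetry, $\mathbb E_0\tau^*=\mathbb E_1\tau^*$.

(c) Here $v_d=1$ and $K_d=(1-2\epsilon)\ln\theta$. ■

## Appendix B. Instances where the rate is necessary

### B.1. The construction strategy

The hidden variable consists of a key and a treasure. Reading every key bit once through $V$ produces a password, and tests addressed by a valid password reveal the treasure. We design the lock so that passwords are expensive to produce through $W$. The key is long enough to consume most of the budget, but so sparse that it holds little of the entropy.

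### B.2. Details of the construction

Let $Z\in\{0,1\}^N$ have independent Bernoulli$(u)$ coordinates. A *lock* specifies which passwords $x\in\mathcal X^N$ open which keys. It is *complete* if reading $Z$ once through $V$ gives a password that opens $Z$ with probability $1-o(1)$ as $N\to\infty$.

An *attacker* with budget $T$ adaptively performs at most $T$ tests of key bits through $W$ and names at most $T$ passwords. It receives no feedback on its passwords. The lock is *$T$-secure* if the probability that one of them opens $Z$ is $o(1)$, uniformly over attackers.

Exchanging the inputs of both channels and complementing all tests changes nothing. We may therefore assume that $\rho=\mathbb E_0\tau^*$ if $\kappa=0$, and that $\kappa=v_0/K_0$ if $\kappa>0$.

**Lemma 10** *In each of the following cases, for every sufficiently small $u>0$, there are complete and $T$-secure locks.*

*(a) $\kappa=0$, $0<r<\rho$, and $T=rN$.*

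*(b) $\kappa>0$, $0<r<\kappa$, and $T=rN\ln N$.*

*(c) Noise is persistent, $V$ is not a degraded version of $W$, and $T=e^{c'N}$ for some $c'=c'(W,V,u)>0$.*

**Proof.** Given the attacker's observations and private randomness, the key bits remain independent. Let $s_i$ be the posterior probability that $Z_i=1$.

(a) For small $u$ we have $\mathbb E_u\tau^*\ge(1-u)\rho>r$. By (2), there are a polyhedral $\Phi$ and $\eta>0$ with
$$C_\Phi(W)=1,\qquad I_\Phi(u,V)=r+3\eta.$$
For an output $o$ of $V$, let $u_o$ be its posterior under prior $u$. Choose an affine function $\ell_o\ge\Phi$ with $\ell_o(u_o)=\Phi(u_o)$. Declare that $x$ opens $z$ if
$$\sum_i\ell_{x_i}(z_i)\le N\big(\Phi(u)-r-2\eta\big).$$
For the reading through $V$, the summands are i.i.d. with mean $\Phi(u)-r-3\eta$. So the lock is complete.

Each test by the attacker changes $\sum_i\Phi(s_i)$ by a bounded amount, and lowers it by at most $1$ in conditional expectation. By Azuma's inequality, with probability $1-o(1)$ the final posteriors satisfy
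$$\sum_i\Phi(s_i)\ge N\big(\Phi(u)-r-\eta\big).\tag{8}$$
Condition on such a transcript and fix a password $x$. The sum $\sum_i\ell_{x_i}(Z_i)$ has independent bounded terms and mean $\sum_i\ell_{x_i}(s_i)\ge\sum_i\Phi(s_i)$. By Hoeffding's inequality, $x$ opens $Z$ with probability at most $e^{-c_1N}$ for a constant $c_1>0$. A union bound over the named passwords proves security.

(b) Since $K_0<\infty$, we have $W_0\ll W_1$, so the posteriors $s_i$ stay positive. The Rényi divergence
$$K^{(\alpha)}=\frac1\alpha\ln\sum_xW_0(x)^{1+\alpha}W_1(x)^{-\alpha}$$
tends to $K_0$ as $\alpha\downarrow0$. Since $rK_0<v_0$, we can choose $\alpha,\eta>0$ and $w\in(0,v_0)$ with $rK^{(\alpha)}\le(1-2\eta)w$. Take $u$ so small that $(1-u)v_0>w$.

Let $A(x)$ be the set of positions $i$ at which $x_i$ certifies $0$. Declare that $x$ opens $z$ if $|A(x)|\ge wN$ and $z$ vanishes on $A(x)$. The law of large numbers gives completeness.

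If a test moves a posterior from $s$ to $s'$, convexity gives
$$\mathbb E(s/s')^\alpha=\sum_x\big((1-s)W_0(x)+sW_1(x)\big)^{1+\alpha}W_1(x)^{-\alpha}\le e^{\alpha K^{(\alpha)}}.$$
The final posteriors therefore satisfy $\mathbb E\prod_i(u/s_i)^\alpha\le e^{\alpha TK^{(\alpha)}}$. By Markov's inequality, for large $N$ and except with probability $e^{-\alpha N}$,
$$\sum_i\ln\frac1{s_i}\le N\ln\frac1u+N+TK^{(\alpha)}\le(1-\eta)wN\ln N.$$
On this event, the AM–GM inequality gives $\sum_{i\in A}s_i\ge wN^\eta$ whenever $|A|\ge wN$. Each password then opens $Z$ with conditional probability at most $e^{-wN^\eta}$. A union bound proves security.

(c) By Blackwell's theorem, some $\Phi(s)=-(s-a)^+$ has $I_\Phi(u,V)>I_\Phi(u,W)$. Use the lock of part (a), with $r=I_\Phi(u,W)$ and $3\eta=I_\Phi(u,V)-r$. Give the attacker all $N$ persistent outcomes. The values $\Phi(s_i)$ are then i.i.d. with mean $\Phi(u)-r$, so (8) holds with probability $1-o(1)$. The rest of part (a) applies with $c'=c_1/2$. ■

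**Proof of Theorem 3(ii) and Theorem 5.** If $V$ is a degraded version of $W$, processing each outcome proves the first statement of Theorem 5. The remaining statements use one construction.

**Step 1: The instance.** For Theorem 3(ii), use Lemma 10(a) with $r=(1-\delta/2)\rho$, or Lemma 10(b) with $r=(1-\delta/2)\kappa$. For Theorem 5, use Lemma 10(c). Put $\sigma=\delta C_h(V)/4$. Take $u<1/4$ small enough for the lemma and for $h(2u)\le\delta\sigma/2$. Set
$$N=\Big\lfloor\frac{\ln n}{\sigma+h(2u)}\Big\rfloor,\qquad N'=\lfloor\delta N/2\rfloor,\qquad k=N+N'.$$

Condition $Z$ on having at most $2uN$ ones. This event has probability at least $\frac12$, so completeness and security are preserved. Let $M$ be independent of $Z$ and uniform on $\lfloor e^{\sigma N}\rfloor$ values. There are at most $e^{Nh(2u)}$ keys, so $Y=(Z,M)$ takes at most $n$ values.

By the coding theorem of Shannon (1948), every rate below $C_h(V)$ is achievable with vanishing error. The ratio $\sigma N/N'$ tends to $C_h(V)/2$. So there is a code $M\mapsto(f_1(M),\dots,f_{N'}(M))\in\{0,1\}^{N'}$ that can be decoded through $V$ with error probability $o(1)$.

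The tests are the $N$ key bits and the *door tests*
$$D_{x,l}(Y)=f_l(M)\cdot\mathbf 1\{x\text{ opens }Z\},\qquad x\in\mathcal X^N,\quad l\le N'.$$
There are $n^{O(1)}$ tests in total.

**Step 2: The policy through $V$.** Read each key bit once to obtain $x$, and then perform $D_{x,1},\dots,D_{x,N'}$. This uses $k$ distinct tests and recovers $M$ with probability $1-o(1)$. By Fano's inequality it gains at least $(1-o(1))\sigma N$ nats, which is at least $(1-\delta)\ln n$ for large $n$.

**Step 3: Policies through $W$.** Consider a policy with at most $T$ tests, where $T$ is as in Lemma 10. Define its *blind run* by answering every door test with a sample from $W_0$. The blind run is an attacker. Hence the event $E$ that it ever uses a password opening $Z$ has probability $o(1)$. The blind run and $Z$ are jointly independent of $M$.

Couple the real and blind runs so that they agree until a valid password is first used. Outside $E$ their transcripts are then equal. The real transcript $\Psi$ therefore satisfies, for large $n$,
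$$\mathbb I(Y;\Psi)\le\mathbb H(Z)+\mathbb I(M;\Psi\mid Z,\mathbf 1_E)\le Nh(2u)+\Pr(E)\,\sigma N\le\delta\ln n.$$

It remains to compare the budgets. We have $(1-\delta)k\le(1-\delta/2-\delta^2/2)N$ and $\ln\ln n=\ln N+O(1)$. So $(1-\delta)r_nk\le T$ for large $n$ in cases (a) and (b), which proves Theorem 3(ii). In case (c), $T=e^{c'N}\ge n^c$ for some $c>0$, which proves Theorem 5. ■
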